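\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

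\title{Sharp Loss Bounds for Online Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Online hashing learns an $r$-bit linear hash function from a stream of pairs labelled similar or dissimilar. The loss bound of Huang, Yang and Zheng for this problem scores a competing matrix $\U$ against codes guessed by their own algorithm, and that algorithm can suffer linear loss on a stream that $\U$ hashes perfectly. This work gives a bound in which $\U$ is scored on the labelled pairs alone. Specifically, the passive-aggressive update is applied to a distribution over projection matrices, and its movement is measured through noisy views of the bits at several scales. For streams of length $T\le\exp(r/\ln^2 r)$, the coefficient of the squared distance from $\U$ to the initial matrix drops from order $r$ to order $\sqrt{r\ln T}$. A multi-model variant has coefficient of order $r\ln r$ for streams of any length. Both orders are shown to be optimal. The algorithms are not efficient, and no polynomial-time algorithm has such a guarantee unless $\mathrm{NP}=\mathrm{RP}$.
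\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Short binary codes allow a large collection to be stored cheaply and searched by Hamming distance. When supervision arrives over time, the hash function that produces the codes has to be learned online. Huang, Yang and Zheng \cite{OH13,OH} formulated this task as follows. In round $t$ the learner holds a projection matrix $\W^t\in\mathbb{R}^{d\times r}$ and receives a labelled pair $z^t$. It pays a similarity loss $R(\W^t;z^t)$, which is the number of bits by which the Hamming distance of the pair misses a prescribed threshold. The main theorem for their Online Hashing (OH) algorithm \cite[Theorem 2]{OH} states that, for every matrix $\U$,
\begin{equation}\label{eq:old}
\sum_t R(\W^t;z^t)\le F^2\Big(\|\U-\W^1\|_F^2+2C\sum_t \ell_U^t\Big).
\end{equation}
Here $C$ caps the step size, $F^2$ bounds the squared norm of the update direction, and $\ell^t_U$ is a prediction loss of $\U$.\footnote{The last step of the proof in \cite{OH} replaces the step size by $C$, which requires $\ell^t_U\ge0$. We therefore read $\ell_U^t$ in (\ref{eq:old}) as its positive part.} This guarantee has two shortcomings.
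\begin{itemize}
\item First, $\ell_U^t$ depends on the learner. It measures the agreement of $\U$ with target codes that OH infers from its current matrix. A matrix that fits every label with a large margin can have $\sum_t\ell^t_U$ growing linearly, and OH may then never converge (Proposition \ref{prop:oh}).
\item Second, for unit-length samples $F^2\ge4\max_tR(\W^t;z^t)$, which can be of order $r$. No lower bound is given in \cite{OH} to indicate what the right coefficient is.
\end{itemize}

In this paper we score $\U$ by its \emph{margin similarity loss} $L(\U;z)$. This is its ordinary similarity loss, with every bit of margin less than one counted as wrong. It depends only on $\U$ and on the labelled pair. Our learner still outputs one $d\times r$ matrix before each pair arrives, and it receives only the similarity label. We make two contributions.
\begin{itemize}
\item[1)] We construct a randomized learner that satisfies, for every stream, every $T\ge2$ and every $\U$,
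\begin{equation}\label{eq:new}
\E\sum_{t=1}^T R(\W^t;z^t)\le c\Big(\Gamma(r,T)\,\|\U-\W^1\|_F^2+\sum_{t=1}^TL(\U;z^t)+r\Big),
\end{equation}
where $c$ is an absolute constant and
\[
\Gamma(r,T)=\min\big\{\sqrt{r\ln T}+\ln(2r)\ln T,\ \ r\ln(2r)\big\}.
\]
The same learner retains (\ref{eq:old}) up to a factor $2$ and an additive term $3r$ (Theorem \ref{thm:all}).
\item[2)] We prove that no learner can have a coefficient of smaller order than $\min\{\sqrt{r\ln T}+\ln T,\ r\ln r\}$, once $T$ exceeds a fixed polynomial in $r$ (Theorem \ref{thm:lower}). Thus $\Gamma$ is optimal up to a constant when $\ln T\le r/\ln^2r$ and when $\ln T\ge r\ln r$. Between these ranges a gap of at most $O(\ln r)$ remains.
\end{itemize}

Sec.~\ref{sec:related} reviews earlier work. Sec.~\ref{sec:model} describes the learner, apart from a test that is constructed in Sec.~\ref{sec:alarm}. Sec.~\ref{sec:analysis} proves its loss bound and discusses running time. Sec.~\ref{sec:multi} treats long streams and completes the proof of (\ref{eq:new}). The lower bounds are in Sec.~\ref{sec:lower}, and Sec.~\ref{sec:conclusion} concludes.

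\section{Related Work}\label{sec:related}

OH combines passive-aggressive learning \cite{PA} with the structured loss of minimal loss hashing \cite{MLH}. Later supervised methods, such as \cite{Adapt,BSODH}, are evaluated mainly by experiment. Weng and Zhu \cite{WZ} prove a mistake bound for each bit when its target value is supplied to the learner. The difficulty in our setting is that a pairwise label does not say which bits should change.

Gentile, Herbster and Pasteris \cite{GHP} reduce online similarity prediction to classification by keeping a weighted pool of guesses about the hidden classes. Their learner predicts whether two classes are equal and need not exhibit a hash function. Sec.~\ref{sec:multi} adapts their pool to our loss. That adaptation is short, and what is new about the resulting rate is its optimality.

A learner that must output a member of the comparison class is called proper. Proper learning can be much harder than prediction, as the class of point functions shows \cite{Angluin,HLM}. The closest general result is due to Daskalakis and Golowich \cite{DG}. For realizable regression, they give a randomized proper learner whose loss is bounded by an integral of the sequential fat-shattering dimension times a polylogarithmic factor in $T$. For binary classes of Littlestone dimension $k$, Chase and Mehalel \cite{CM} obtain the optimal worst-case order $k\log T$. Neither result determines the order of the similarity loss. The first leaves polylogarithmic factors open, and the second does not distinguish a loss of $1$ from a loss of $r$. Our upper bounds also apply to streams that are not realizable.

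Several of our tools are borrowed. The update is a Bregman proximal step \cite{CT}. Multiscale entropies appear in \cite{BCLLM}, and algorithmic chaining in \cite{GG}. Sampling the members of a vote \cite{SFBL} and adding Gaussian noise to a classifier \cite{LST} are standard in margin analysis. The estimator in Sec.~\ref{sec:alarm} is a randomized telescoping sum, as in multilevel Monte Carlo \cite{RG}. Our lower bounds amplify the point-function obstruction, and one of them uses Spencer's rounding theorem \cite{Spencer}.

\section{Randomized Modelling for Hash Function Learning}\label{sec:model}

\subsection{Formulation}

An example is a triple $z=(\x,\y,s)$, where $\x,\y\in\mathbb{R}^d$ have norm at most one, and $s=1$ for a similar pair and $s=-1$ for a dissimilar pair. A matrix $\W=[\w_1,\dots,\w_r]$ assigns to $\x$ the code $\sgn(\W^\top\x)$, with $\sgn(0)=1$. Let $D_h$ be the Hamming distance between the codes of $\x$ and $\y$. The similarity loss of \cite{OH} is
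\[
R(\W;z)=\begin{cases}[D_h-\alpha]_+, & s=1,\\ [\beta r-D_h]_+, & s=-1,\end{cases}
\]
where $[a]_+=\max\{a,0\}$. We take $\alpha$ and $\beta r$ to be integers in $[0,r]$. Rounding $\beta r$ up can only increase the loss, and it does not change which codes have zero loss.

Call bit $k$ \emph{wrong} if $\sgn(\w_k^\top\x)\,\sgn(\w_k^\top\y)\ne s$. Put $\kappa=\alpha$ if $s=1$, and $\kappa=r-\beta r$ if $s=-1$. In both cases
\[
R(\W;z)=\big[\#\{k:\text{bit $k$ is wrong}\}-\kappa\big]_+\in\{0,1,\dots,r\}.
\]
The \emph{margin} of a column on $z$ is
\[
m(\w;z)=\max_{g\in\{-1,1\}}\min\{g\,\w^\top\x,\ gs\,\w^\top\y\}.
\]
A wrong bit has margin at most $0$. A bit has margin at least $1$ exactly when it is not wrong and both projections have absolute value at least $1$. Moreover,
\begin{equation}\label{eq:lip}
|m(\w+\bxi;z)-m(\w;z)|\le\max\{|\bxi^\top\x|,|\bxi^\top\y|\}\le\|\bxi\|.
\end{equation}
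The margin similarity loss of $\U=[\bu_1,\dots,\bu_r]$ is
\[
L(\U;z)=\big[\#\{k:m(\bu_k;z)<1\}-\kappa\big]_+ .
\]

The initial matrix $\W^1$ is arbitrary. In round $t$ the learner draws $\W^t$ from a distribution determined by $z^1,\dots,z^{t-1}$. The stream is arbitrary, and the expectation in a loss bound is over these draws. All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

\subsection{Noisy Views of a Projection Matrix}

The following observation motivates the construction. A loss of size $\delta$ can be detected, with error probability $e^{-\lambda}$, from a random fraction of about $r\lambda/\delta^2$ of the bits. We give such a partial view the weight $\delta$. The weighted fraction $\delta\min\{1,r\lambda/\delta^2\}$ never exceeds $\sqrt{r\lambda}$.

Fix $\lambda\ge1$ and $c_0=1600$, and let $\Delta$ be the set of powers of two in $[1,r]$. For a scale $\delta\in\Delta$ define
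\[
J=\lfloor\log_2(r/\delta)\rfloor,\qquad \theta=\frac{8\lambda}{\delta},\qquad p_j=\min\Big\{1,\frac{c_0r\lambda}{2^j\delta^2}\Big\}\quad(0\le j\le J).
\]
Each level $j$ has a tolerance $\epsilon_j$, a failure probability $\rho_j$ and a variance $\nu_j$:
\[
\epsilon_j=\frac1{4(j+1)(j+2)},\quad \rho_j=4^{-j}\quad(j<J),\qquad
\epsilon_J=\frac18,\quad\rho_J=\frac{\delta e^{-\theta}}{c_0r},\qquad
\nu_j=\frac{\epsilon_j^2}{2\ln(4/\rho_j)} .
\]
The dependence of these quantities on $\delta$ is left implicit.

To form a \emph{$\delta$-view} of a column $\w$, draw independently $B_j\sim\mathrm{Bernoulli}(p_j)$ and $\bxi_j\sim\mathcal{N}(0,\nu_jI_d)$ for $0\le j\le J$, and set $B_{J+1}=0$. The view consists of all the $B_j$, together with the vectors $\w+\bxi_j$ for which $B_j=1$ or $B_{j+1}=1$. A $\delta$-view of a matrix consists of independent $\delta$-views of its columns.

For a finitely supported distribution $\pi$ on matrices, let $K_\delta\pi$ be the law of a $\delta$-view of a matrix drawn from $\pi$. We identify a matrix with the point mass on it. Movement is measured by
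\[
\D(\pi'\|\pi)=\sum_{\delta\in\Delta}\delta\,\KL(K_\delta\pi'\,\|\,K_\delta\pi),
\]
where $\KL$ is relative entropy. Given the $B_j$, both laws are finite mixtures of Gaussians with a common covariance. Their densities are positive, and the logarithm of their ratio grows at most linearly, uniformly in the mixing weights. Hence $\D$ is finite, and it is continuous on the distributions over any fixed finite set.

\subsection{Optimization}

For each example $z$ and each scale $\delta$, Sec.~\ref{sec:alarm} defines a set $\mathcal{A}_\delta(z)$ of views, called the \emph{alarm}. Our prediction loss in round $t$ is the linear function
\begin{equation}\label{eq:pred}
\ell^t(\pi)=\sum_{\delta\in\Delta}\delta\,(K_\delta\pi)\big(\mathcal{A}_\delta(z^t)\big).
\end{equation}
Let $\mathcal{W}$ be the finite set of matrices $\W$ such that $\|\W-\W^1\|_F^2\le re^\lambda$ and every entry of $\W-\W^1$ is an integer multiple of $1/(4\sqrt d)$. The update is
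\begin{equation}\label{eq:update}
\pi^{t+1}\in\arg\min_\pi\ \D(\pi\|\pi^t)+\ell^t(\pi),
\end{equation}
where $\pi$ ranges over the distributions on $\mathcal{W}$. The objective is continuous and convex on a simplex, so a minimizer exists. Algorithm \ref{alg:main} lists the steps.

\begin{algorithm}[t]
\caption{Multiscale Online Hashing with parameter $\lambda$}\label{alg:main}
\begin{algorithmic}
\STATE Let $\pi^1$ be the point mass on $\W^1$;
\FOR{$t=1,2,\dots$}
\STATE Draw $\W^t\sim\pi^t$ and use it as the hash model;
\STATE Observe $z^t$ and pay $R(\W^t;z^t)$;
\STATE Form $\ell^t$ by (\ref{eq:pred}) and obtain $\pi^{t+1}$ from (\ref{eq:update});
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Inference of the Similarity Loss from a View}\label{sec:alarm}

Fix $z$ and $\delta$. For a column $\w$ and $0\le j\le J$, put
\[
\tau_j=\epsilon_j+2\sum_{i=j+1}^J\epsilon_i,\qquad \psi_j=\ind\big[m(\w+\bxi_j;z)<\tau_j\big],
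\]
and let $\psi_{-1}=0$. The statistic
\begin{equation}\label{eq:X}
X=\sum_{j=0}^J\frac{B_j}{p_j}(\psi_j-\psi_{j-1})
\end{equation}
can be computed from the view, and $\E X=\Pr(\psi_J=1)$. Let $X_k$ be this statistic for column $k$, and let $S=\sum_kX_k$. The alarm is
\[
\mathcal{A}_\delta(z)=\{S>\kappa+\delta/2\}.
\]

Call level $j$ \emph{quiet} if $|\bxi_j^\top\x|<\epsilon_j$ and $|\bxi_j^\top\y|<\epsilon_j$, and \emph{loud} otherwise. It is loud with probability at most $4\exp(-\epsilon_j^2/(2\nu_j))=\rho_j$. The thresholds satisfy $\tau_J=\epsilon_J$, $\tau_j+\epsilon_j\le3/4$, and $\tau_j+\epsilon_j=\tau_{j-1}-\epsilon_{j-1}$ for $j\ge1$. With (\ref{eq:lip}), these three relations give the following facts.
\begin{itemize}
\item[(Q1)] If level $J$ is quiet and $m(\w;z)\le0$, then $\psi_J=1$.
\item[(Q2)] If level $j$ is quiet and $m(\w;z)\ge3/4$, then $\psi_j=0$.
\item[(Q3)] If $j\ge1$ and levels $j-1$ and $j$ are quiet, then $\psi_j\le\psi_{j-1}$.
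\end{itemize}

The next two lemmas show that a large loss raises the alarm with constant probability and that false alarms are rare.

\begin{lem}\label{lem:detect}
If $R(\W;z)\ge\delta$, then $(K_\delta\W)(\mathcal{A}_\delta(z))\ge1/524$. Consequently $R(\W;z^t)\le1048\,\ell^t(\W)$ for every $\W$.
\end{lem}

\begin{proof}
At least $\kappa+\delta$ bits are wrong. By (Q1), each of them has $\E X_k\ge1-\rho_J$, and the other bits have $\E X_k\ge0$. Thus $\E S\ge\kappa+\delta-r\rho_J\ge\kappa+3\delta/4$. The alarm is therefore raised whenever $Z=S-\E S>-\delta/4$.

The levels with $p_j=1$ form an initial segment, so their terms in (\ref{eq:X}) sum to $0$ or $1$. The remaining terms have total absolute value at most $2^{J+1}\delta^2/(c_0r\lambda)\le\delta$. Since $\E X_k\in[0,1]$, we get $|X_k-\E X_k|\le2\delta$. With $v=\E Z^2$, independence gives $\E Z^4\le3v^2+4\delta^2v$.

If $v\le\delta^2/32$, Chebyshev's inequality gives $\Pr(Z>-\delta/4)\ge1/2$. Otherwise $\E Z^4\le131v^2$, and H\"older's inequality gives $\E|Z|\ge v^{3/2}/(\E Z^4)^{1/2}\ge\sqrt{v/131}$. Since $\frac12\E|Z|=\E[Z]_+\le\sqrt{v\Pr(Z>0)}$, we obtain $\Pr(Z>0)\ge1/524$.

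For the second claim, if $R(\W;z^t)>0$, use the scale with $\delta\le R(\W;z^t)<2\delta$.
\end{proof}

\begin{lem}\label{lem:false}
If at most $\kappa+\delta/4$ columns of $\W$ have margin less than $3/4$ on $z$, then $(K_\delta\W)(\mathcal{A}_\delta(z))\le e^{-\lambda}$.
\end{lem}

\begin{proof}
Fix a column and let $\chi=\ind[m(\w;z)<3/4]$. We show that
\begin{equation}\label{eq:mgf}
\E e^{\theta(X-\chi)}\le1+\lambda/r .
\end{equation}
Condition on all the noise vectors, and write $d_j=\psi_j-\psi_{j-1}$. Let $n=0$ if no level is loud. Otherwise let $n=\min\{j^*+1,J\}$, where $j^*$ is the last loud level. By (Q3), $d_j\le0$ for $j>n$. Level $n$ is quiet unless level $J$ is loud, so (Q2) applies to it. Hence
\[
X\le\sum_{j\le n}\frac{B_jd_j}{p_j},\qquad \sum_{j\le n}d_j=\psi_n\le\chi+\ind[J\text{ is loud}].
\]
If $p_j=1$, then $B_jd_j/p_j=d_j$. If $p_j<1$, then $\theta/p_j=8\cdot2^j\delta/(c_0r)\le8/c_0$. The inequality $e^a\le1+a+a^2$ for $|a|\le1$ then gives
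\[
\E_{B_j}e^{\theta B_jd_j/p_j}\le1+\theta d_j+\theta^2/p_j\le\exp(\theta d_j+\theta^2/p_j).
\]
Let $Y$ be the sum of $\theta^2/p_j$ over the levels $j\le n$ with $p_j<1$. We have shown that
\[
\E_Be^{\theta(X-\chi)}\le e^{Y}\big(1+(e^\theta-1)\,\ind[J\text{ is loud}]\big).
\]
Each term of $Y$ equals $64\cdot2^j\lambda/(c_0r)$, so $Y\le128\cdot2^n\lambda/(c_0r)$. Each term is also at most $(\theta/p_j)^2$, so $Y\le\frac43(8/c_0)^2\le1$ and $e^Y\le\min\{e,1+2Y\}$. Furthermore,
\[
\E2^n\le1+\sum_{j<J}2^{j+1}4^{-j}+2^J\rho_J\le6,\qquad
\rho_J(e^\theta-1)\le\frac{\delta\theta}{c_0r}=\frac{8\lambda}{c_0r}.
\]
Averaging over the noise bounds the left side of (\ref{eq:mgf}) by $1+(1536+8e)\lambda/(c_0r)$, which proves (\ref{eq:mgf}).

By independence of the columns, $\E\exp(\theta(S-\sum_k\chi_k))\le e^\lambda$. The alarm requires $S-\sum_k\chi_k>\delta/4$. By Markov's inequality its probability is at most $e^{\lambda-\theta\delta/4}=e^{-\lambda}$.
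\end{proof}

\section{Analysis}\label{sec:analysis}

\subsection{Bound for the Similarity Loss}

Two more lemmas lead to the main theorem. The first compares $\D$ with the Frobenius distance, and the second bounds the cumulative prediction loss.

\begin{lem}\label{lem:div}
For all matrices $\V$ and $\W$, we have $\D(\V\|\W)=O\big(\sqrt{r\lambda}+\lambda\ln(2r)\big)\,\|\V-\W\|_F^2$.
\end{lem}

\begin{proof}
Level $j$ of column $k$ is revealed with probability at most $2p_j$. When revealed, it contributes $\|\bv_k-\w_k\|^2/(2\nu_j)$ to the relative entropy. Therefore
\[
\D(\V\|\W)\le\|\V-\W\|_F^2\sum_{\delta\in\Delta}\sum_{j=0}^J\frac{\delta p_j}{\nu_j}.
\]
Since $r/\delta<2^{J+1}$, the definitions give $1/\nu_j\le O((j+1)^5)+128\,\theta\,\ind[j=J]$. The terms containing $\theta$ contribute at most $1024\lambda|\Delta|=O(\lambda\ln(2r))$. For the other terms, fix $j$ and put $a=\sqrt{c_0r\lambda2^{-j}}$. Summing two geometric series gives $\sum_\delta\delta p_j\le\sum_\delta\min\{\delta,a^2/\delta\}\le4a$. These terms thus contribute $O(\sqrt{r\lambda})\sum_{j\ge0}(j+1)^52^{-j/2}=O(\sqrt{r\lambda})$.
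\end{proof}

\begin{lem}\label{lem:prox}
For every $\V\in\mathcal{W}$ and every $T$,
\[
\frac12\sum_{t=1}^T\ell^t(\pi^t)\le\D(\V\|\W^1)+\sum_{t=1}^T\ell^t(\V).
\]
\end{lem}

\begin{proof}
Fix a scale and write $P=K_\delta\pi^t$, $P'=K_\delta\pi^{t+1}$ and $P^*=K_\delta\V$. The right derivative of $\KL((1-\eta)P'+\eta P^*\|P)$ at $\eta=0$ is
\[
\int\ln\frac{dP'}{dP}\,d(P^*-P')=\KL(P^*\|P)-\KL(P^*\|P')-\KL(P'\|P).
\]
Differentiation under the integral is justified by monotone convergence, because the integrand is convex in $\eta$ and all the integrals are finite. At the minimizer $\pi^{t+1}$, the derivative of the objective in (\ref{eq:update}) towards $\V$ is nonnegative. Thus
\begin{equation}\label{eq:three}
\ell^t(\pi^{t+1})+\D(\pi^{t+1}\|\pi^t)\le\ell^t(\V)+\D(\V\|\pi^t)-\D(\V\|\pi^{t+1}).
\end{equation}
For any event $\mathcal{A}$, Jensen's inequality gives
\[
P'(\mathcal{A})+\KL(P'\|P)\ge-\ln\E_Pe^{-\ind[\mathcal{A}]}\ge(1-e^{-1})P(\mathcal{A})\ge\tfrac12P(\mathcal{A}).
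\]
Apply this to $\mathcal{A}_\delta(z^t)$, multiply by $\delta$ and sum over the scales. The left side of (\ref{eq:three}) is then at least $\frac12\ell^t(\pi^t)$. Summing over $t$ and using $\D\ge0$ finishes the proof.
\end{proof}

\begin{thm}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $\lambda\ge1$ and $T\le e^\lambda$. For every stream $z^1,\dots,z^T$ and every $\U\in\mathbb{R}^{d\times r}$, Algorithm \ref{alg:main} satisfies
\[
\E\sum_{t=1}^TR(\W^t;z^t)\le c\Big(\big(\sqrt{r\lambda}+\lambda\ln(2r)\big)\|\U-\W^1\|_F^2+\sum_{t=1}^TL(\U;z^t)+rTe^{-\lambda}\Big).
\]
\end{thm}

\begin{proof}
The left side is at most $rT$, so we may assume $\|\U-\W^1\|_F^2\le re^\lambda$. Round the entries of $\U-\W^1$ towards zero to multiples of $1/(4\sqrt d)$. This gives $\V\in\mathcal{W}$ with $\|\V-\W^1\|_F\le\|\U-\W^1\|_F$ and $\|\bv_k-\bu_k\|\le1/4$ for all $k$.

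Write $L_t=L(\U;z^t)$. By (\ref{eq:lip}), at most $\kappa+L_t$ columns of $\V$ have margin less than $3/4$ on $z^t$. Lemma \ref{lem:false} therefore applies at every scale $\delta\ge4L_t$. The smaller scales sum to at most $8L_t$, and all the scales sum to at most $2r$. Hence $\ell^t(\V)\le8L_t+2re^{-\lambda}$. By Lemmas \ref{lem:detect} and \ref{lem:prox},
\[
\E\sum_{t=1}^TR(\W^t;z^t)\le1048\sum_{t=1}^T\ell^t(\pi^t)\le2096\Big(\D(\V\|\W^1)+8\sum_{t=1}^TL_t+2rTe^{-\lambda}\Big).
\]
Lemma \ref{lem:div} completes the proof.
\end{proof}

\noindent\textbf{Comparison with OH.} Suppose that a matrix with unit columns has zero similarity loss, and that all its projections have absolute value at least $\gamma$. Dividing it by $\gamma$ gives a comparator with $L=0$ and squared norm $r/\gamma^2$. With $\W^1=0$ and $1\le\lambda=\ln T\le r/\ln^2r$, Theorem \ref{thm:main} bounds the loss by $O(r^{3/2}\sqrt{\ln T}/\gamma^2)$ in every dimension. No sublinear bound holds for OH under this assumption.

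\begin{prop}\label{prop:oh}
Let $\alpha=0$ and $d=3$. Run OH with any $C>0$ and with its standard Gaussian initialization. There is a random stream on which the all-ones matrix has $L=0$ in every round, while OH has expected loss at least $c'rT$. Here $c'>0$ depends only on $\max\{1,2C\}$.
\end{prop}

\begin{proof}
In each round show $(\be_1,\be_3,1)$ or $(\be_2,\be_3,1)$, chosen by a fair coin. For $\alpha=0$, the update of \cite{OH} on a similar pair changes only the columns whose bits are wrong. For each such column it selects the sample $\x$ with the smaller absolute projection and adds $-2\tau\,\sgn(\w^\top\x)\,\x$, where $0\le\tau\le C$.

Let $a=\max\{1,2C\}$, and call a column trapped if $w_1>a$, $w_2<-a$ and $|w_3|\le a$. An update of a trapped column selects $\be_3$ and keeps $w_3$ in $[-a,a]$, so the column stays trapped. Its bit is wrong on exactly one of the two pairs. Each column is initially trapped with a positive probability that depends only on $a$.
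\end{proof}

\subsection{Time Complexity}

The convex program (\ref{eq:update}) has $\exp(O(dr(\lambda+\ln(dr))))$ variables, whereas a round of OH takes time $O(dr+r\log r)$. Algorithm \ref{alg:main} is therefore not a practical replacement for OH. Some superpolynomial cost is to be expected.

\begin{prop}\label{prop:hard}
Let $r=2$ and $\beta=1/2$, and fix $\eta>0$. Suppose that a polynomial-time learner has expected loss at most $\mathrm{poly}(d,\|\U\|_F)\,T^{1-\eta}$ whenever $L(\U;z^t)=0$ for all $t$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{prop}

\begin{proof}
Given a graph on $d$ vertices, show $(\be_i,\be_j,-1)$ for independent, uniformly random edges $ij$. A matrix has zero loss on every edge exactly when its two-bit codes form a proper $4$-colouring. Any other matrix has expected loss at least $d^{-2}$ in a round. A proper $4$-colouring gives a matrix $\U$ with entries $\pm1$ and $L=0$. So if the graph is $4$-colourable and $T$ is a large enough polynomial in $d$, then with probability at least $1/2$ some $\W^t$ gives a proper colouring. This can be checked, and $4$-colourability is NP-complete \cite{GJ}.
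\end{proof}

\section{Multi-Model Hashing for Long Streams}\label{sec:multi}

To remove the dependence on $T$, we combine the pool of \cite{GHP} with Perceptron steps \cite{Novikoff}. The pool starts with $\W^1$ at weight $1$. In each round, $\W^t$ is drawn from the pool with probability proportional to weight. After $z^t=(\x,\y,s)$ arrives, each model $\W$, of weight $\omega$ and loss $R=R(\W;z^t)$, is treated as follows. It stays in the pool with weight $\omega(1-R/(2r))$. It also produces $4r$ children, each of weight $\omega R/(16r^2)$, by adding one of $\pm\x,\pm\y$ to one of its columns.

\begin{thm}\label{thm:pool}
For every stream, every $T$ and every $\U$, this learner satisfies
\[
\E\sum_{t=1}^TR(\W^t;z^t)\le8r\ln(4r)\,\|\U-\W^1\|_F^2+4\sum_{t=1}^TL(\U;z^t).
\]
\end{thm}

\begin{proof}
Round $t$ multiplies the total weight by $1-\E R(\W^t;z^t)/(4r)$. The final total weight is thus at most $\exp(-\E\sum_tR(\W^t;z^t)/(4r))$.

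We follow one line of descent from $\W^1$. Let $\W$ be its current model. If $R(\W;z^t)\le L(\U;z^t)$, we stay with $\W$, and the weight is multiplied by at least $e^{-L(\U;z^t)/r}$. Otherwise some bit $k$ is wrong for $\W$ and has $m(\bu_k;z^t)\ge1$. Then some $\bv\in\{\pm\x,\pm\y\}$ satisfies $\bu_k^\top\bv\ge1$ and $\w_k^\top\bv\le0$. We move to the child that adds $\bv$ to column $k$. Its squared distance to $\U$ is smaller by at least $2-\|\bv\|^2\ge1$, and the weight is multiplied by at least $1/(16r^2)$.

There are at most $\|\U-\W^1\|_F^2$ such moves. The final weight of the line is therefore at least $(4r)^{-2\|\U-\W^1\|_F^2}\exp(-\sum_tL(\U;z^t)/r)$. Comparing it with the total weight gives the claim.
\end{proof}

\begin{thm}\label{thm:all}
There is one learner that satisfies (\ref{eq:new}) for every stream, every $T\ge2$ and every $\U$. Its expected loss is also at most $3r$ plus twice the loss of OH started from $\W^1$.
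\end{thm}

\begin{proof}
Restart Algorithm \ref{alg:main} in phases with $\lambda=1,2,4,\dots$, where a phase lasts $\lfloor e^{\lambda/2}\rfloor$ rounds. Every phase begun by round $T$ has $\lambda\le4\ln T$. Sum Theorem \ref{thm:main} over the phases. The coefficients of $\|\U-\W^1\|_F^2$ add up to $O(\sqrt{r\ln T}+\ln(2r)\ln T)$, and the additive terms to $O(r)$.

Now combine this learner, the learner of Theorem \ref{thm:pool} and OH by randomized weighted majority \cite{LW}. Each starts with weight $1$. In each round we follow one of them with probability proportional to weight, and then multiply each weight by $1-\bar R/(2r)$, where $\bar R$ is that learner's expected loss in the round. Let $\Lambda$ be the cumulative expected loss of the combination, and $\Lambda_i$ that of learner $i$. Comparing one weight with the total gives $e^{-\Lambda_i/r}\le3e^{-\Lambda/(2r)}$. Hence $\Lambda\le2\Lambda_i+2r\ln3$ for each $i$.
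\end{proof}

\section{Lower Bounds}\label{sec:lower}

Call a stream \emph{$M$-separable} if some $\U$ with $\|\U\|_F^2\le M$ has $L(\U;z^t)=0$ in every round. Let $\mathcal{V}(r,M,T)$ be the infimum, over all randomized learners, of the worst expected loss on $M$-separable streams of length $T$. The dimension is unrestricted and is known to the learner. The following theorem covers the thresholds $\alpha=0$ and $\beta\in\{0.4,0.5\}$ used by default in \cite{OH}.

\begin{thm}\label{thm:lower}
Let $\alpha=0$ and $1/4\le\beta\le3/4$. There is an absolute constant $r_0$ such that, for $r\ge r_0$, $M\ge1152r^4$ and $T\ge M^6$,
\[
\mathcal{V}(r,M,T)=\Omega\big(M\min\{\sqrt{r\ln T}+\ln T,\ r\ln r\}\big).
\]
Under the same conditions,
\[
\mathcal{V}(r,M,T)=\begin{cases}\Theta(M\sqrt{r\ln T}), & \ln T\le r/\ln^2r,\\ \Theta(Mr\ln r), & \ln T\ge r\ln r.\end{cases}
\]
\end{thm}

In particular, if $\ell_U^t$ is replaced by $L(\U;z^t)$, no learner can keep a coefficient of order $r$ in (\ref{eq:old}) for streams of unbounded length.

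The proof first forces the learner's matrix to behave like a binary array. It then eliminates the learner's options one at a time, in two different constructions. We assume the hypotheses of the theorem throughout, and write $b=\beta r$, $n=\lfloor r/4\rfloor$ and $[n]=\{1,\dots,n\}$.

\subsection{Reduction to Binary Arrays}

An \emph{array} is an element $A\in\{0,1\}^{\mathcal{J}\times[n]}$, where $\mathcal{J}$ is a finite set of rows. A \emph{constraint} is an inequality $\sum_{k\in I}l_k\ge\vartheta$ with $I\subseteq[n]$ and $\vartheta\in\{0,\dots,n\}$. Each $l_k$ is either $A_{j_kk}$ or $1-A_{j_kk}$, and the rows $j_k$ take at most two distinct values. The \emph{deficit} of the constraint is $[\vartheta-\sum_kl_k]_+$.

\begin{lem}\label{lem:encode}
There are $3|\mathcal{J}|+5r$ examples, called tests, and an example $z_\phi$ for each constraint $\phi$, with the following properties.
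\begin{itemize}
\item[(a)] For every array with at most $\omega$ ones, some $\U$ with $\|\U\|_F^2\le576(r^4+\omega)$ has $L=0$ on all tests and on $z_\phi$ for every constraint $\phi$ that the array satisfies.
\item[(b)] For every $\W$ with zero similarity loss on all tests, there is an array at which the deficit of each $\phi$ equals $R(\W;z_\phi)$.
\end{itemize}
\end{lem}

\begin{proof}
Take an orthogonal basis consisting of unit vectors $\be_j$ for $j\in\mathcal{J}$ and vectors $\bff_1,\dots,\bff_r$ of length $r^{-3/2}$. Put $\bo=\sum_l\bff_l$, so that $\|\bo\|=1/r$. Every sample below is scaled to unit length before it is shown, which changes no code.

For $\bv=\bff_l$ let $\eta=1/(8r)$, and for $\bv=\be_j$ let $\eta=1/8$. For each such $\bv$ the tests include the three similar pairs
\begin{equation}\label{eq:tests}
(\bv+\eta\bo,\ \bo),\qquad((1+\eta)\bo-\bv,\ \bo),\qquad(\bv-\eta\bo,\ \bv-(1-\eta)\bo).
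\end{equation}
The remaining tests are the dissimilar pairs $(\bo,\ \bo-2\sum_{l\in S}\bff_l)$. Here $S$ runs over the cyclic shifts, modulo $r$, of $\{1,\dots,b\}$ and of $\{1,\dots,b-1,b+1\}$.

Given an array, define the \emph{ideal column} $\bu_k$ by $\bu_k^\top\bff_l=\ind[k=l]$ and $\bu_k^\top\be_j=A_{jk}$, where $A_{jk}=0$ for $k>n$. For a constraint $\phi$ on rows $j$ and $j'$, possibly equal, let $z_\phi$ be the dissimilar pair
\[
\Big(\be_j+\sum_la_l\bff_l,\ \ \be_{j'}+\sum_la'_l\bff_l\Big),\qquad a_l,a_l'\in\{-\tfrac32,-\tfrac12,\tfrac12\}.
\]
These three values of $a_k$ make ideal bit $k$ of the first sample equal to $-1$, $2A_{jk}-1$ and $1$, respectively. The second sample behaves in the same way. For $k\in I$, let one sample read $A_{j_kk}$, and fix the bit of the other so that the two bits differ exactly when $l_k=1$. Outside $I$, fix both bits so that they differ in exactly $b-\vartheta$ positions. This is possible because $n\le b\le r-n$. The ideal Hamming distance is $b-\vartheta+\sum_kl_k$, so the ideal similarity loss is the deficit.

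(a) The ideal matrix has zero similarity loss on all tests, and its squared norm is at most $r^4+\omega$. The samples in (\ref{eq:tests}) with $\bv=\bff_l$ have norm at most $3/r$, and their projections have absolute value at least $1/(8r)$. All other samples have norm at most $3$, and their projections have absolute value at least $1/8$. Hence $\U=24[\bu_1,\dots,\bu_r]$ has the required properties.

(b) Since $\alpha=0$, every column $\w$ assigns equal bits to the two samples of each pair in (\ref{eq:tests}). If $\w^\top\bo=0$, the first two pairs force $\w^\top\bv=0$ for every $\bv$, so $\w=0$. Otherwise the ratio $\varrho(\bv)=\w^\top\bv/\w^\top\bo$ satisfies
\[
\varrho\ge-\eta,\qquad\varrho\le1+\eta,\qquad(\varrho-\eta)(\varrho-1+\eta)\ge0 .
\]
It is therefore within $\eta$ of $0$ or of $1$. Since $\sum_l\varrho(\bff_l)=1$, exactly one $\varrho(\bff_l)$ is near $1$. Call this $l$ the type of $\w$.

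On the samples of the dissimilar tests and of the $z_\phi$, rounding all the ratios changes the normalized projection by at most $\frac18+\frac3{16}<\frac12$. So on these samples $\w$ gives, up to a common sign, the bits of an ideal column of its type whose entries are the rounded $\varrho(\be_j)$.

Let $n_l$ be the number of columns of type $l$. The dissimilar tests give $\sum_{l\in S}n_l\ge b$. Summing over the shifts and using $\sum_ln_l\le r$ shows that all these inequalities are equalities and that $\sum_ln_l=r$. Comparing the two families of shifts gives $n_l=n_{l+1}$. Thus each type occurs exactly once. The rounded ratios of the columns of types $1,\dots,n$ form the required array. The entries of the other columns do not affect any $z_\phi$.
\end{proof}

A \emph{system} with parameters $(G,N,\delta,\omega)$, where $N\ge2$ and $0<\delta\le r$, consists of \emph{base constraints} and of further constraints $\phi_{g,v}$, called \emph{probes}. The probes are indexed by a group $g\in[G]$ and an option $v\in[N]$. Two conditions are required.
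\begin{itemize}
\item[(S1)] For every $(v_1,\dots,v_G)\in[N]^G$, some array with at most $\omega$ ones satisfies the base constraints and all probes $\phi_{g,v}$ with $v\ne v_g$.
\item[(S2)] At every array that satisfies the base constraints, at least $G/2$ groups contain a probe of deficit at least $\delta$.
\end{itemize}

\begin{lem}\label{lem:elim}
Let $P$ be the total number of tests, base constraints and probes of a system. If $\omega\le M/1152$ and $2rP^2\le T$, then $\mathcal{V}(r,M,T)\ge G\delta\ln N/128$.
\end{lem}

\begin{proof}
We build a random stream in stages $N'=N,N-1,\dots,2$. At the start of stage $N'$, every group has $N'$ unused probes. A stage consists of $G$ blocks of $2rP$ rounds. Each block chooses, uniformly at random, a group not yet visited in this stage, an unused probe of that group, and a position at which to show this probe. Every other round of the block shows an independent uniform member of the \emph{current list}. This list consists of the tests, the base constraints and the probes of earlier blocks.

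The stream has length at most $2rP^2$, and we pad it to length $T$ with tests. One probe of each group is never shown. By (S1) and Lemma \ref{lem:encode}(a), the stream is $M$-separable.

Consider one of the first $\lceil G/4\rceil$ blocks of stage $N'$, and one of the first $rP$ rounds of that block. With probability at least $1/2$, the probe of the block has not been shown before this round. Condition on that event, on the past and on the learner's matrix $\W$. The round then shows any given member of the current list with probability at least $1/(2P)$. It shows any given unused probe of an unvisited group with probability at least $1/(2rPGN')$.

If $\W$ has positive loss on a member of the list, its expected loss is at least $1/(2P)$. Otherwise Lemma \ref{lem:encode}(b) and (S2) apply. Fewer than $G/4$ groups were visited earlier in the stage, so at least $G/4$ unvisited groups contain a probe on which $\W$ has loss at least $\delta$. These probes are unused, because $\W$ has zero loss on the used ones. In both cases the conditional expected loss is at least $\delta/(8rPN')$.

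Each of the blocks considered thus costs at least $\delta/(16N')$ in expectation, and the stage costs at least $G\delta/(64N')$. Finally, $\sum_{N'=2}^N1/N'\ge\frac12\ln N$. The stream is independent of the learner, so some fixed stream has at least this expected loss.
\end{proof}

Both systems below have $P=O(MT^{1/4})$. For large $r_0$ this gives $2rP^2\le M^3\sqrt T\le T$, as Lemma \ref{lem:elim} requires.

\subsection{A Tree Construction}

\begin{lem}\label{lem:tree}
$\mathcal{V}(r,M,T)=\Omega(M\min\{\ln T,\ r\ln r\})$.
\end{lem}

\begin{proof}
Let $n'=\lfloor n/2\rfloor$, $h=\min\{n',\lfloor\ln T/(4\ln n')\rfloor\}\ge1$ and $G=\lfloor M/(2304n')\rfloor$. Each group is a complete $n'$-ary tree of depth $h$, and each node is a row. A node $v$ has variables $a_{v,1},\dots,a_{v,n'}$. They lie in the first $n'$ columns if its depth is even, and in the next $n'$ columns if its depth is odd. If $v$ is the $k$th child of $u$, its flag is $f_v=a_{u,k}$. The base constraints are
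\begin{align*}
\textstyle\sum_ka_{v,k}&\ge1&&\text{if $v$ is a root},\\
(1-f_v)+\textstyle\sum_ka_{v,k}&\ge1&&\text{if $v$ is any other internal node},\\
(1-f_v)+a_{v,k}&\ge1&&\text{if $v$ is a leaf and $k\in[n']$}.
\end{align*}
The probe of a leaf $v$ is $\sum_k(1-a_{v,k})\ge n'$. Thus $N=(n')^h\le T^{1/4}$ and $P=O(GNn')=O(MT^{1/4})$.

In each tree, the base constraints force a path of flags from the root to a leaf whose variables all equal one. This gives (S2) with $\delta=n'$. For (S1), set to one only the flags on the path to each chosen leaf and the variables of that leaf. This uses at most $2n'G\le M/1152$ ones. Lemma \ref{lem:elim} gives the bound $Gn'h\ln n'/128$, which has the stated order.
\end{proof}

\subsection{A Hadamard Construction}

To obtain the term $\sqrt{r\ln T}$, we place many groups in one row. We use two classical results.
\begin{itemize}
\item \emph{Spencer's theorem} \cite{Spencer}. There is an absolute constant $K$ such that, for every $\mathbf{H}\in[-1,1]^{q\times q}$ and $\ba\in\mathbb{R}^q$, some $\y$ with $y_i\in\{\lfloor a_i\rfloor,\lceil a_i\rceil\}$ satisfies $\|\mathbf{H}(\y-\ba)\|_\infty\le K\sqrt q$. (The statement for $[0,1]^q$ is applied to the fractional parts, after zeroing the columns at which $a_i$ is an integer.)
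\item \emph{The Sauer--Shelah lemma} \cite{Sauer}. A subset of $\{-1,1\}^q$ with more than $\sum_{i<k}\binom qi$ elements realizes every sign pattern on some set of $k$ coordinates.
\end{itemize}
Let $q\ge16$ be a power of two, and let $\mathbf{H}$ be the symmetric Sylvester--Hadamard matrix of order $q$. The map $\y\mapsto\hat\y=\mathbf{H}\y/\sqrt q$ is an isometry and is its own inverse. Fix $\varepsilon=10^{-4}$.

\begin{lem}\label{lem:flat}
There are positive integers $\mu$ and $Q$, independent of $q$, and a set $\mathcal{G}\subseteq[q]$ of size $q/16$ with the following property. Every sign pattern on $\mathcal{G}$ extends to some $\bsig\in\{-1,1\}^q$ for which there is $\y\in\{-Q,\dots,Q\}^q$ with $\|\hat\y/\mu-\bsig\|_\infty\le\varepsilon$.
\end{lem}

\begin{proof}
For $\bsig\in\{-1,1\}^q$, round $\hat\bsig/4$ towards zero. The result is an integer vector $\mathbf{t}$ with $\|\mathbf{t}\|_1\le\|\mathbf{t}\|_2^2\le q/16$. The number of such vectors is at most $e^{q/8}(\sum_{i\in\mathbb{Z}}e^{-2|i|})^q\le(3/2)^q$. So some family $\mathcal{F}$ of at least $(4/3)^q$ sign vectors shares the same $\mathbf{t}$. The transforms of any two members differ by at most $8$ in each coordinate. Since $\sum_{i\le q/16}\binom qi\le(16e)^{q/16}<(4/3)^q$, the family realizes every pattern on some set $\mathcal{G}$ of size $q/16$.

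Given a pattern, choose $\bsig^+,\bsig^-\in\mathcal{F}$ that realize it and its negative. Then $\bzeta=(\bsig^+-\bsig^-)/2\in\{-1,0,1\}^q$ agrees with the pattern on $\mathcal{G}$, and $\|\hat\bzeta\|_\infty\le4$. Apply Spencer's theorem to $(\bzeta+\mathbf{1})/2$ and map the result back to signs. This gives $\bsig\in\{-1,1\}^q$ that keeps the nonzero entries of $\bzeta$ and has $\|\hat\bsig\|_\infty\le4+2K$. Apply the theorem again to $\mu\hat\bsig$, with $\mu=\lceil K/\varepsilon\rceil$. The resulting integer vector $\y$ satisfies $\|\hat\y-\mu\bsig\|_\infty\le K$ and $\|\y\|_\infty\le Q:=\lceil\mu(4+2K)\rceil$.
\end{proof}

\begin{lem}\label{lem:hadamard}
$\mathcal{V}(r,M,T)=\Omega\big(M\sqrt{r\min\{r,\ln T\}}\big)$.
\end{lem}

\begin{proof}
Let $n_0=\lfloor n/((2Q+1)Q^2)\rfloor$ and $h=\lfloor\min\{n_0/16,\frac14\log_2T\}\rfloor$. Let $q$ be the largest power of two with $hq\le n_0$. For large $r_0$ we have $h=\Theta(\min\{r,\ln T\})$, $q\ge16$ and $hq=\Theta(r)$. We use $\lfloor M/(1152n)\rfloor$ rows, so every array has at most $M/1152$ ones. The following construction is repeated in each row.

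\emph{Storing integers.} The row stores vectors $\y_1,\dots,\y_h\in\{-Q,\dots,Q\}^q$. Each entry $y_{il}$ is represented by $Q^2$ copies of the indicator of each of its $2Q+1$ possible values. We include $O(r)$ base constraints saying that the copies agree and that exactly one value is indicated.

Consider a satisfiable inequality $\sum_{i,l}F_{il}(y_{il})\ge\vartheta$, where the functions $F_{il}$ take integer values in $[-Q^2,Q^2]$. It can be written as one constraint. For each value $a$, use $|F_{il}(a)|$ copies of its indicator, negated if $F_{il}(a)<0$. Then shift the threshold accordingly and round it up, replacing it by $0$ if it is negative. Satisfiability ensures that the new threshold is at most $n$. The deficit is at least the amount by which the original inequality fails.

\emph{The system.} Put $a_{ig}=(\hat\y_i)_g/\mu$ and $\ba_g=(a_{1g},\dots,a_{hg})$. Choose a maximal family $\bc_1,\dots,\bc_N\in\{-1,1\}^h$ with pairwise inner products at most $h/2$. By Hoeffding's inequality, each member excludes at most a fraction $e^{-h/8}$ of the cube, so $N\ge e^{h/8}>1$. Add the base constraints
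\begin{align}
|a_{ig}|&\le1+\varepsilon\qquad(i\in[h],\ g\in[q]),\label{eq:box}\\
\textstyle\sum_{i\in[h],g\in[q]}a_{ig}^2&\ge(1-\varepsilon)^2hq,\label{eq:energy}\\
\langle\ba_g,\btau\rangle&\le0.91h\qquad\big(g\in\mathcal{G},\ \btau\in\{-1,1\}^h\text{ with }\textstyle\max_v\langle\btau,\bc_v\rangle\le0.9h\big).\label{eq:far}
\end{align}
The groups of the row are the elements $g\in\mathcal{G}$, and the probe $\phi_{g,v}$ is $\langle\ba_g,\bc_v\rangle\le0.51h$.

After multiplication by $\mu\sqrt q$, each linear inequality here has coefficients in $\{-1,0,1\}$ in the variables $y_{il}$. By Parseval's identity, (\ref{eq:energy}) is a lower bound on $\sum y_{il}^2$. All these inequalities are satisfiable by the next paragraph, so they can be written as constraints. A row needs $O(r2^h)$ of them, and hence $P=O(MT^{1/4})$.

\emph{Condition (S1).} Given options $v_g$, apply Lemma \ref{lem:flat}, for each $i$, to the pattern formed by the $i$th coordinates of the $\bc_{v_g}$, $g\in\mathcal{G}$. Then every $|a_{ig}|$ is within $\varepsilon$ of $1$, and $\|\ba_g-\bc_{v_g}\|_\infty\le\varepsilon$ for $g\in\mathcal{G}$. So (\ref{eq:box})--(\ref{eq:far}) hold, as does every probe $\phi_{g,v}$ with $v\ne v_g$.

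\emph{Condition (S2).} Suppose that the base constraints hold. By (\ref{eq:box}) and (\ref{eq:energy}), the mean of the $|a_{ig}|$ is at least $(1-\varepsilon)^2/(1+\varepsilon)\ge1-3\varepsilon$. Also $\big||a_{ig}|-1\big|\le1-|a_{ig}|+2\varepsilon$ by (\ref{eq:box}). With $\btau_g=\sgn(\ba_g)$, it follows that
\[
\sum_{g\in\mathcal{G}}\|\ba_g-\btau_g\|_1\le5\varepsilon hq=80\varepsilon h|\mathcal{G}|.
\]
Hence $\|\ba_g-\btau_g\|_1\le0.02h$ for at least half of the $g\in\mathcal{G}$. For such a $g$ we have $\langle\ba_g,\btau_g\rangle\ge0.98h$. By (\ref{eq:far}), some $v$ must satisfy $\langle\btau_g,\bc_v\rangle>0.9h$, and then $\langle\ba_g,\bc_v\rangle\ge0.88h$. The probe $\phi_{g,v}$ has deficit at least $0.37\mu h\sqrt q$. So (S2) holds with $\delta=h\sqrt q/3$.

Over all rows we have $G=\Omega(Mq/r)=\Omega(M/h)$ groups. Since $\ln N\ge h/8$, Lemma \ref{lem:elim} gives the bound $\Omega(Mh\sqrt q)=\Omega(M\sqrt{rh})$.
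\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If $\ln T\le r$, then $\ln T\le\sqrt{r\ln T}$, and the lower bound follows from Lemma \ref{lem:hadamard}. Otherwise $\sqrt{r\ln T}\le\ln T$, and it follows from Lemma \ref{lem:tree}. The matching upper bounds are given by Theorem \ref{thm:all} with $\W^1=0$.
\end{proof}

\section{Conclusion \& Discussion}\label{sec:conclusion}

We have bounded the cumulative similarity loss of online hashing in terms of the loss that a fixed matrix incurs on the labelled pairs themselves. In the setting of Theorem \ref{thm:lower}, the optimal coefficient of the squared norm has order $\sqrt{r\ln T}$ for $\ln T\le r/\ln^2r$, and order $r\ln r$ for $\ln T\ge r\ln r$. Three questions remain. Our bounds differ by a factor of up to $O(\ln r)$ between these two ranges. The lower bound assumes that the squared norm is at least of order $r^4$, and the rate may be smaller for smaller norms. Finally, in view of Proposition \ref{prop:hard}, it would be useful to find conditions on the stream under which a similar guarantee can be met in polynomial time.

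\end{document}
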